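\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\n}{\mathfrak{n}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Undecidability of the Chronological Condition]{Undecidability of the Chronological Condition for Left-Invariant Sub-Lorentzian Structures on Nilpotent Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
R.\,G.~Beden proved that left-invariant intrinsic chronometers on a Lie group correspond to the left-invariant sub-Lorentzian structures that satisfy a chronological condition (strong causality). We show that no algorithmic or semialgebraic criterion can replace this condition, even for quadratic cones without closed causal curves on simply connected nilpotent groups of step at most five. For polynomial families of such structures with rational data, the sets of parameters at which the condition holds are exactly the effectively $F_\sigma$ sets. In particular, in one family on $[0,1]$ the condition holds precisely at the rational parameters. On one fixed group, every $F_\sigma$ subset of $[0,1]$ occurs for a family with real coefficients. Deciding the condition for rational structures is $\Sigma^0_2$-complete, already on a fixed group. In contrast, for left-invariant Lorentzian metrics on simply connected nilpotent groups we give an explicit algebraic criterion.
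\end{abstract}

\maketitle

\section{Introduction}

V.\,N.~Berestovskii's theorem \cite{Ber} reduces left-invariant intrinsic metrics on a connected Lie group to algebraic data. Such a metric, if it induces the manifold topology, comes from a norm on a generating subspace of the Lie algebra $L$, and every such norm is allowed. R.\,G.~Beden \cite{Beden} has obtained a Lorentzian counterpart: a left-invariant intrinsic chronometer comes from a pointed convex cone $C^+\subset L$ and an anti-norm on it. Here not every cone is allowed. The cone must satisfy the \emph{chronological condition}, known in relativity as strong causality, which concerns all admissible curves in the group. To make the analogy complete, one would have to express this condition in terms of $L$ and $C^+$.

For simply connected nilpotent groups this looks feasible. If $C^+\cap[L,L]=\{0\}$, a homomorphism to $\R$ serves as a time function; L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev \cite{LP} use this for Carnot groups. If the interior of $C^+$ meets $[L,L]$, the attainable set is dense, by the criterion of J.~Hilgert, K.\,H.~Hofmann and J.\,D.~Lawson \cite{HHL}. The intermediate case was studied by V.\,M.~Gichev \cite{Gichev}. He gave a sufficient condition, in terms of the degree of contact of the cone with a subspace, for the closure of the attainable set to be a half-space. The closely related property of globality of a cone was characterized by K.-H.~Neeb \cite{Neeb} through monotone functions on the group.

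The purpose of this paper is to show that the algebraic description does not exist, and to determine exactly how complicated the chronological condition is. The main Theorem~\ref{thm:main} realizes any effectively $F_\sigma$ set $A\subset[0,1]^d$ by a polynomial family of left-invariant sub-Lorentzian metrics with rational data, on a simply connected nilpotent group of step at most five. For $a\in A$ the sub-Lorentzian distance satisfies all the axioms of \cite{Beden}. For $a\notin A$ it is infinite between arbitrarily close points, although there are no closed causal curves. The converse Theorem~\ref{thm:converse} shows that no other sets occur for such families. It follows that the condition is $\Sigma^0_2$-complete, so it cannot be decided even with an oracle for the halting problem. Finally, Theorem~\ref{thm:lor} gives an algebraic criterion for Lorentzian metrics on simply connected nilpotent groups. Thus examples of our kind must use a proper distribution.

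Undecidability has recently been proved for stability of polynomial vector fields by M.~Korda \cite{Korda} and by I.\,O.~Shevchenko, J.~Liu and X.~Liu \cite{SLL}. The latter paper also reports the undecidability of global controllability of polynomial systems. Like \cite{SLL}, we start from Hilbert's tenth problem \cite{Mat}, and the idea of detecting integers by periodicity goes back to D.~Richardson \cite{Rich}. We do not use the results on stability or controllability. The difficulty specific to our setting is left invariance: an almost closed curve has to return in every coordinate of the group, and not only in those of a convenient homogeneous space.

\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
In a spacetime with a parallel null vector, causality is governed by the action of a mechanical system (E.~Minguzzi \cite{Min}), and superquadratic growth of the potential can destroy it (J.\,L.~Flores and M.~S\'anchez \cite{FS}). We build this mechanism into a nilpotent group. The mechanical system lives on a group of step two and has the Lagrangian $|\dot x|^2+|R|^2+u\,B\cdot\dot x$, where $u$ is time. Running around a large loop, and shortly afterwards around its mirror image, gains a small multiple of $\oint B$ at a cost comparable to $\oint|R||dx|$. The other coordinates of the group can be restored at a cost of lower order. As a result, the chronological condition holds exactly when the ratio of gain to cost is bounded. We choose $R$ so that the winding numbers of a cheap loop must satisfy a prescribed Diophantine inequality.

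\section{Horizontal Loops and Estimates in a Group of Step Two}

Let $H_1,H_2$ be Euclidean coordinate spaces. Let $\omega:H_1\times H_1\to H_2$ be a bilinear map with rational coefficients such that the vectors $\omega(x,x')-\omega(x',x)$ span $H_2$. We consider the group $H=H_1\times H_2$ with identity $o$ and product
\[
(x,y)(x',y')=(x+x',\,y+y'+\omega(x,x')).
\]
The dilations $D_\lambda(x,y)=(\lambda x,\lambda^2y)$, $\lambda\in\R\setminus\{0\}$, are automorphisms. A polynomial has \emph{weight} $j$ if $D_\lambda$ multiplies it by $\lambda^j$. For $h=(x,y)$ put $\|h\|=(|x|^4+|y|^2)^{1/4}$ and $\bar h=D_{-1}h$. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the fixed data, including the parameter $a$ introduced below, but not on the curve being estimated.

An absolutely continuous curve is \emph{horizontal} if $\dot y=\omega(x,\dot x)$; its length is $\int|dx|$. Along a horizontal curve starting at $o$ we have $\|h\|\lesssim\int|dx|$. By the Chow--Rashevskii theorem \cite{Mont} and homogeneity, every $h$ can be joined to $o$ by a horizontal curve of length $O(\|h\|)$.

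Let $R:H\to\R^k$ be a map, and $B=\sum B_i\,dx_i$ a form, whose components are polynomials of weight $2$. We shall require that
\begin{equation}\label{eq:dom}
|y|\lesssim|x|^2+|R(x,y)|.
\end{equation}
We say that $(R,B)$ satisfies the \emph{loop inequality} if there is a constant $K$ such that
\begin{equation}\label{eq:loop}
\Big|\oint B\Big|\le K\oint|R||dx|\qquad\text{for all closed horizontal curves.}
\end{equation}

\begin{lemma}\label{lem:loop}
If the loop inequality holds, then every horizontal curve from $o$ to $h$ satisfies
\[
\Big|\int B\Big|\lesssim\int|R||dx|+\|h\|^3 .
\]
If it fails, then for every $\varepsilon>0$ there is a Lipschitz horizontal loop $\gamma:[0,t_0]\to H$ based at $o$ with
\[
\int_0^{t_0}\big(|\dot x|^2+|R|^2\big)\,dt<\frac{\varepsilon}{4}\oint_\gamma B .
\]
\end{lemma}

\begin{proof}
For the first assertion, close the curve by a path of length $O(\|h\|)$. On this path $R$ and the $B_i$ are $O(\|h\|^2)$, so \eqref{eq:loop} gives the estimate.

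For the second, choose a closed curve with $\oint|R||dx|<\frac{\varepsilon}{16}\oint B$. Go from $o$ to this curve, traverse it many times, and return by the same path. This gives a loop based at $o$ with $\oint|R||dx|<\frac{\varepsilon}{8}\oint B$. Parametrize it with speed $|\dot x|=|R|+\varepsilon'$, where $\varepsilon'>0$. The integral to be estimated is then at most $2\oint(|R|+\varepsilon')|dx|$, and it remains to take $\varepsilon'$ small.
\end{proof}

Put $\N=\{0,1,\dots\}$. We say that an integer polynomial $\Phi(a,n)$, where $a=(a_1,\dots,a_d)$ and $n=(n_1,\dots,n_l)$, \emph{represents} a set $A\subset[0,1]^d$ if:
\begin{enumerate}
\item[(i)] for each $a\in A$ there is $N_0$ such that $\Phi(a,n)\ge1$ for all $n\in\N^l$ with $n_1>N_0$;
\item[(ii)] for each $a\in[0,1]^d\setminus A$ there are $n\in\N^l$ with $\Phi(a,n)\le0$ and $n_1$ arbitrarily large.
\end{enumerate}

\begin{lemma}\label{lem:gadget}
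Suppose that $\Phi$ represents $A$. Then there are a group $H$, a form $B$ with integer coefficients, and maps $R_a$ whose coefficients are integer polynomials in $a$, all as above and satisfying \eqref{eq:dom}, with the following property. For $a\in[0,1]^d$, the pair $(R_a,B)$ satisfies the loop inequality if and only if $a\in A$.
\end{lemma}

\begin{proof}
1. \emph{Construction.} Let $m\ge1$ bound the degree of $\Phi$ in $n$. Using multi-indices $I=(I_0,\dots,I_l)\in\N^{l+1}$, write
\[
t_0^m\,\Phi(a,t_1/t_0,\dots,t_l/t_0)=\sum_{|I|=m}\Phi_I(a)\,t^I .
\]
The vector $x\in H_1$ consists of the real coordinates
\[
z_I\ (|I|\le2m),\qquad f,f_0,\dots,f_l,\qquad p_1,\dots,p_l,\qquad \eta,\ \rho,\ \rho'
\]
and the complex coordinates $\xi,\ \xi_1,\dots,\xi_l,\ \zeta_1,\dots,\zeta_l$. We abbreviate $z=z_{(0,\dots,0)}$ and $\mu=z_{(2m,0,\dots,0)}$. For $0\le j\le l$, we write $z^{(j)}$ for the coordinate $z_I$ with $I_j=|I|=1$.

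The vector $y\in H_2$ consists of $c,\ c_0,\dots,c_l,\ v_1,\dots,v_l$. We define $\omega$ by the horizontality conditions
\begin{equation}\label{eq:hor}
dc=f\,dz,\qquad dc_j=f_j\,dz,\qquad dv_j=\im(\bar\zeta_j\,d\zeta_j)-\im(\bar\xi_j\,d\xi_j).
\end{equation}
The exterior derivatives of the right-hand sides are linearly independent, so $\omega$ has the required spanning property. Put $B=\mu\,\im(\bar\xi\,d\xi)$. The components of $R=R_a$ are the following polynomials, for all indices for which they are defined:
\begin{gather}
|x|^2-4z^2,\qquad c-z^2,\qquad |\xi|^2-c,\qquad zf,\qquad zf_j;\label{eq:R1}\\
zz^{(j)}-c_j,\qquad zz_{I+J}-z_Iz_J;\label{eq:R2}\\
|\zeta_j|^2-c_0,\qquad|\xi_j|^2-c_j,\qquad\im(\bar\xi\xi_j),\qquad z\im\zeta_j-p_j\im\xi,\qquad v_j;\label{eq:R3}\\
z\sum_{|I|=m}\Phi_I(a)z_I+\rho^2,\qquad\eta z^{(1)}-c_0,\qquad\eta\mu.\label{eq:R4}
\end{gather}
They have weight $2$, and \eqref{eq:dom} holds.

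2. \emph{The inequality fails for $a\notin A$.} Take $n\in\N^l$ with $\Phi(a,n)\le0$ and $n_1\ge1$. For small $\delta>0$ and $\theta\in[0,2\pi]$ put
\begin{gather*}
z=c=1,\qquad c_0=\delta,\qquad c_j=\delta n_j\ (j\ge1),\qquad z_I=(c_0,\dots,c_l)^I,\\
f=f_j=v_j=0,\qquad\eta=1/n_1,\qquad\rho=\sqrt{-\delta^m\Phi(a,n)},\\
\xi=e^{i\theta},\qquad\xi_j=\sqrt{\delta n_j}\,e^{i\theta},\qquad\zeta_j=\sqrt\delta\,e^{in_j\theta},\qquad p_j=\sqrt\delta\,\frac{\sin n_j\theta}{\sin\theta}.
\end{gather*}
Note that $p_j$ is a trigonometric polynomial. The listed coordinates contribute at most $3+o(1)$ to $|x|^2$ as $\delta\to0$, so the equation $|x|^2=4$ defines a smooth function $\rho'(\theta)>0$.

We obtain a closed horizontal curve whose length tends to $2\pi$ as $\delta\to0$. All components of $R$ vanish on it except $\eta\mu=\delta^{2m}/n_1$, while $\oint B=2\pi\delta^{2m}$. Thus \eqref{eq:loop} forces $K\ge n_1$, and $n_1$ is arbitrarily large.

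3. \emph{An almost conserved quantity.} From now on $a\in A$ is fixed. Along horizontal curves write $d\sigma=|R||dx|$. By \eqref{eq:dom} and \eqref{eq:R1}, $\|h\|^2\lesssim z^2+|R|$. Hence there is $\varkappa>0$ such that $z^2$, $c$ and $|\xi|^2$ are all comparable to $\|h\|^2$ on the open set
\[
\Omega=\{h:|R(h)|<3\varkappa\|h\|^2\}.
\]
Along curves in $\Omega$ let $\theta$ be a continuous argument of $\xi$. On $\Omega$, formulas \eqref{eq:hor}, \eqref{eq:R1} and, by induction on $|I|$, \eqref{eq:R2} give
\begin{gather}
|d\theta|\lesssim\frac{|dx|}{\|h\|},\qquad|dc|+\sum_j|dc_j|\lesssim\frac{d\sigma}{\|h\|},\label{eq:cons}\\
z_I=z\,\Big(\frac{c_0}{c},\dots,\frac{c_l}{c}\Big)^I+O\Big(\frac{|R|}{\|h\|}\Big).\label{eq:mon}
\end{gather}

Let $\chi$ be a smooth function of $|R|^2/\|h\|^4$ with values in $[0,1]$, equal to $1$ where $|R|\le\varkappa\|h\|^2$ and to $0$ where $|R|\ge2\varkappa\|h\|^2$. Put
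\[
\psi=\chi\,\operatorname{sgn}(z)\,c^{3/2}(c_0/c)^{2m}\quad\text{on }\Omega,
\]
and extend $\psi$ and $\psi\,d\theta$ by zero. The function $\psi$ is smooth away from $o$ and satisfies $\psi\circ D_\lambda=\lambda^3\psi$, so it is $C^1$. Along every horizontal curve,
\begin{equation}\label{eq:psi}
|d\psi|\lesssim d\sigma,\qquad|B-\psi\,d\theta|\lesssim d\sigma .
\end{equation}
Indeed, where $|R|\ge\varkappa\|h\|^2$, each of $d\psi$, $B$ and $\psi\,d\theta$ is $O(\|h\|^2|dx|)=O(d\sigma)$. Elsewhere $\chi=1$, and the first estimate follows from \eqref{eq:cons}. For the second, $B=\mu|\xi|^2d\theta$, and $\mu|\xi|^2=\psi+O(\|h\||R|)$ by \eqref{eq:R1} and \eqref{eq:mon}.

4. \emph{The cost of one turn.} By a \emph{turn} we mean a horizontal curve in $\Omega$ along which $\theta$ stays within $2\pi$ of its initial value and has total increment $\pm2\pi$. We claim that a turn with initial point $h_0$ satisfies
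\begin{equation}\label{eq:turn}
|\psi(h_0)|\lesssim\sigma:=\int d\sigma .
\end{equation}
Both sides are multiplied by $|\lambda|^3$ under $D_\lambda$, so we may assume that $c=1$ and $z>0$ at $h_0$. Put $\delta=|c_0(h_0)|\lesssim1$. Since $|\psi(h_0)|\le\delta^{2m}$, we may assume $\delta>0$, and it suffices to prove $\sigma\gtrsim\delta^{2m}$.

Put $\varepsilon=\varepsilon_0\delta^m$, where $\varepsilon_0>0$ is a sufficiently small constant. If $\sigma>\varepsilon^2$, we are done. Suppose that $\sigma\le\varepsilon^2$. The implied constants in the rest of this step do not depend on $\varepsilon_0$, and $\varepsilon/\delta=O(\varepsilon_0)$.

By \eqref{eq:cons}, $|d(c^{3/2})|\lesssim d\sigma$. Hence $c=1+O(\varepsilon^2)$ along the turn, $\|h\|$ is comparable to $1$, and each $c_j$ has total variation $O(\varepsilon^2)$. The length of the turn is bounded below because $\xi$ goes around the origin. Also, $|R|$ is bounded and is Lipschitz with respect to arc length. Therefore $(\max|R|)^2\lesssim\sigma$, so that $R=O(\varepsilon)$ and $z=1+O(\varepsilon)$ along the whole turn. By \eqref{eq:R3}, $c_j\ge-O(\varepsilon)$ for all $j$. In particular, $c_0(h_0)=+\delta$, and both $c_0$ and $|\zeta_j|^2$ equal $\delta+O(\varepsilon)\ge\delta/2$ throughout.

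Fix $j\ge1$. Let $\varphi$ be a continuous argument of $\zeta_j$, and write $\xi_j=(\alpha+i\beta)e^{i\theta}$ with $\alpha,\beta$ real. By \eqref{eq:R3}, $\beta=O(|R|)$ and
\begin{align*}
\im(\bar\xi_j\,d\xi_j)&=|\xi_j|^2d\theta+d(\alpha\beta)-2\beta\,d\alpha=c_j\,d\theta+d(\alpha\beta)+O(d\sigma),\\
\im(\bar\zeta_j\,d\zeta_j)&=|\zeta_j|^2d\varphi=c_0\,d\varphi+O(\delta^{-1/2}d\sigma).
\end{align*}
Substituting in \eqref{eq:hor}, we find
\[
d\varphi=\frac{c_j}{c_0}\,d\theta+\frac{d(v_j+\alpha\beta)}{c_0}+O(\delta^{-3/2}d\sigma).
\]
The functions $c_j/c_0$ and $1/c_0$ have total variation $O(\varepsilon^2/\delta^2)$. The oscillation of $\theta$ is at most $4\pi$, and $v_j+\alpha\beta=O(\varepsilon)$. Put $s_j=c_j(h_0)/\delta$. Integration by parts shows that the increments over any subarc satisfy
\[
\Delta\varphi=s_j\,\Delta\theta+O(\varepsilon/\delta).
\]
Choose a subarc at whose ends $\theta$ takes two consecutive values in $\pi\mathbb Z$. There $\im\xi=0$, so $\im\zeta_j=O(\varepsilon)$ by \eqref{eq:R3}, and $\varphi$ is within $O(\varepsilon/\sqrt\delta)$ of $\pi\mathbb Z$. Hence $s_j=n_j+O(\varepsilon/\delta)$ for an integer $n_j$, which is nonnegative for small $\varepsilon_0$. Thus, along the turn,
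\[
(c_0,\dots,c_l)=(\delta,\delta n_1,\dots,\delta n_l)+O(\varepsilon),\qquad n\in\N^l .
\]

Now \eqref{eq:mon} and the first polynomial in \eqref{eq:R4} give $\delta^m\Phi(a,n)\le O(\varepsilon)$. So $\Phi(a,n)<1$ for small $\varepsilon_0$, and $n_1\le N_0$ by (i). It follows that $|z^{(1)}|\lesssim\delta$, and the second polynomial in \eqref{eq:R4} gives $|\eta|\gtrsim1$. The third then gives $|\mu|\lesssim|R|$. By \eqref{eq:mon},
\[
\delta^{2m}\lesssim|\mu|+|R|\lesssim|R|
\]
at every point of the turn. Integrating, we obtain $\sigma\gtrsim\delta^{2m}$, which proves \eqref{eq:turn}.

5. \emph{Summation.} Let $h:[0,1]\to H$ be horizontal. Take a compact subinterval $[t',t'']$ of a component of $\{t:\psi(h(t))\ne0\}$. Cut it into finitely many successive turns and a last piece on which $\theta$ stays within $2\pi$ of its initial value. On each piece $[t_1,t_2]$, integration by parts gives
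\[
\Big|\int_{t_1}^{t_2}\psi\,d\theta\Big|\le2\pi|\psi(h(t_2))|+2\pi\int_{t_1}^{t_2}|d\psi| .
\]
By \eqref{eq:psi} and \eqref{eq:turn}, the sum over all pieces is at most $O\big(\int_{t'}^{t''}d\sigma\big)+2\pi|\psi(h(t''))|$. Let $[t',t'']$ exhaust the component. The last term tends to zero unless the component contains $1$. Summing over the components and using \eqref{eq:psi} again, we get
\[
\Big|\int B\Big|\lesssim\int d\sigma+|\psi(h(1))| .
\]
Apply this to a closed curve traversed $N$ times, divide by $N$, and let $N\to\infty$. This gives \eqref{eq:loop}.
\end{proof}

\section{Basic Definitions}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $L$. All our structures are of the following classical kind.

\begin{definition}
A \emph{quadratic structure} on $G$ consists of a subspace $L_0$ generating $L$, a quadratic form $g$ of signature $(+,-,\dots,-)$ on $L_0$, and a vector $\mathbf t\in L_0$ with $g(\mathbf t)>0$. Its cone and anti-norm are
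\[
C^+=\{v\in L_0:g(v)\ge0,\ g(v,\mathbf t)\ge0\},\qquad\nu_0(v)=\sqrt{g(v)} .
\]
The structure is \emph{Lorentzian} if $L_0=L$.
\end{definition}

An absolutely continuous curve $\gamma$ is \emph{admissible} if its control $v=\gamma^{-1}\dot\gamma$ lies in $C^+$ almost everywhere. The distance $\tau_c(p,q)$ is the supremum of $\int\nu_0(v)\,dt$ over admissible curves from $p$ to $q$, with $\sup\varnothing=-\infty$. We also fix a norm on $L$ and put $\len\gamma=\int|v|\,dt$.

\begin{definition}[\cite{Beden}]
The \emph{chronological condition} holds if every neighborhood $U$ of $e$ contains a neighborhood $V$ of $e$ such that no admissible curve with both ends in $V$ leaves $U$.
\end{definition}

The axioms of an intrinsic chronometer $\tau$ are Properties 1--6 of \cite[Section 3]{Beden}. In brief, they are:
\begin{enumerate}
\item left invariance;
\item $\tau(p,p)=0$ and antisymmetry of the relation $\tau\ge0$;
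\item the reverse triangle inequality;
\item upper semicontinuity near $(e,e)$;
\item every neighborhood $U$ of a point $x$ contains points $p,q$ with $x\in\operatorname{int}I(p,q)$ and $I(p,q)\subset U$, where $I(p,q)=\{x':\tau(p,x')>0,\ \tau(x',q)>0\}$;
\item $\tau$ is the supremum of the $\tau$-lengths of $\tau$-admissible curves.
\end{enumerate}
By \cite[Theorem 4.1]{Beden}, a function with these properties is the distance $\tau_c$ of a unique cone and anti-norm. The cone consists of those $v$ for which $\tau(e,\exp tv)\ge0$ for all small $t>0$. By \cite[Theorem 5.3]{Beden}, the chronological condition implies that $\tau_c$ has Properties 1--6. In that proof, Properties 1, 3 and 6 do not need the condition, and Property 2 needs only the absence of nonconstant closed admissible curves.

Conversely, Property 5 for $\tau_c$ implies the chronological condition, since an admissible curve with both ends in $I(p,q)$ stays in $I(p,q)$ \cite[Remark 5.2]{Beden}.

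\begin{lemma}\label{lem:len}
The following are equivalent:
\begin{enumerate}
\item[(a)] the chronological condition holds;
\item[(b)] if admissible curves $\gamma_k$ start at $e$ and their endpoints tend to $e$, then $\len\gamma_k\to0$;
\item[(c)] some neighborhood of $e$ contains the endpoint of no admissible curve $\gamma$ starting at $e$ with $\len\gamma>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a). As in \cite{Beden}, choose a linear functional that is at least $2|v|$ on $C^+$. In exponential coordinates on a small neighborhood $U$ of $e$, its derivative along an admissible curve is at least $|v|$. For large $k$ the curve $\gamma_k$ lies in $U$, and (b) follows. Clearly (b) implies (c).

If (a) fails, there are admissible curves that leave a fixed neighborhood of $e$ and whose ends both tend to $e$. For these curves $\len$ is eventually bounded below by a positive constant. Translate each curve to start at $e$ and concatenate a fixed large number of its copies. The resulting curves violate (c).
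\end{proof}

\begin{definition}
A \emph{polynomial family} is a family of quadratic structures $(L_0,g_a,\mathbf t)$, $a\in[0,1]^d$, on a simply connected nilpotent group $G$, in which $G$, $L_0$, $\mathbf t$ are fixed and the inverse of the matrix of $g_a$ is polynomial in $a$. We denote its cones and distances by $C_a^+$ and $\tau_a$. Its \emph{chronological set} is the set of $a$ for which the chronological condition holds.

The family is \emph{rational} if, in some basis of $L$ extending a basis of $L_0$, the structure constants, the vector $\mathbf t$ and the coefficients of the polynomials are rational. A single rational structure is defined in the same way.
\end{definition}

\begin{definition}
A set $A\subset[0,1]^d$ is \emph{effectively $F_\sigma$} if $A=[0,1]^d\setminus\bigcap_{N\in\N}O_N$, where each $O_N\subset\R^d$ is a union of open balls with rational centers and radii, and one algorithm, given $N$, lists these balls.
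\end{definition}

A set of integers is $\Sigma^0_2$ if membership of $k$ can be written as $\exists N\,\forall i\ \mathcal P(k,N,i)$ with $\mathcal P$ decidable. It is \emph{$\Sigma^0_2$-complete} if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map.

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $A\subset[0,1]^d$ be effectively $F_\sigma$. Then there are a rational polynomial family on a simply connected nilpotent Lie group of step at most $5$, and a vector $T$ lying in all the cones $C_a^+$, with the following properties.
\begin{enumerate}
\item For every $a\in[0,1]^d$ there are no nonconstant closed admissible curves, and $\tau_a$ has Properties 1, 2, 3 and 6.
\item For $a\in A$ the chronological condition holds, and $\tau_a$ has Properties 1--6.
\item For $a\notin A$ we have $\tau_a(e,\exp tT)=+\infty$ for all $t>0$. The chronological condition and Properties 4 and 5 all fail.
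\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an arithmetic description of $A$.

\begin{lemma}\label{lem:dioph}
The set $A$ is represented by an integer polynomial.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dioph}]
Let $W$ be the set of triples $(N,k,j)\in\N\times\N\times\N^d$ with $k\ge1$ such that, for each $i\le N$, the closed ball with center $j/k$ and radius $(d+1)/k$ lies in one of the balls listed for $O_i$. This set is recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $P$ such that $(N,k,j)\in W$ if and only if $P(N,k,j,n')=0$ for some tuple $n'$ of elements of $\N$. For $n=(N,k,j,n')$ put
\[
\Phi(a,n)=|ka-j|^2-d+(d+1)P(n)^2 .
\]
If $\Phi(a,n)<1$, then $P(n)=0$ and $|ka-j|\le d+1$, so $a\in O_i$ for all $i\le N$. This proves (i). If $a\notin A$ and $N$ is given, take $k$ large and $j=\lfloor ka\rfloor$ coordinatewise. Then $(N,k,j)\in W$ and $|ka-j|^2\le d$. This proves (ii).
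\end{proof}

Let $H$, $R_a$ and $B$ be given by Lemma~\ref{lem:gadget}. Let $q$ be the vector of all monomials of weights $1$ and $2$ on $H$. Then $R_a=M_aq$, where the matrix $M_a$ has zero columns at the monomials of weight $1$. Multiplying $R_a$ by a small positive rational number affects neither \eqref{eq:dom} nor the loop inequality. So we may assume that $\|M_a\|\le1/2$ on $[0,1]^d$. The matrix $S=S_a=\mathrm{Id}-M_a^{\top}M_a$ is then positive definite, and
\begin{equation}\label{eq:S}
S^{-1}\ge\mathrm{Id},\qquad|q|^2-q\cdot Sq=|R|^2 .
\end{equation}

\emph{The group.} Give a new variable $s$ weight $1$. Let $\mathcal V$ be the space of polynomials $F(k,s)$ on $H\times\R$ spanned by the monomials of weight at most $4$. It is invariant under right translations. Let $\widehat G=H\times\R\times\mathcal V$, with the product
\[
(h,u,F)(h',u',F')=(hh',\,u+u',\,F''),\qquad F''(k,s)=F(k,s)+F'(kh,s+u).
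\]
Its Lie algebra has rational structure constants. It is graded: $H_1$ and $\partial_u$ have degree $1$, $H_2$ has degree $2$, and polynomials of weight $j$ have degree $5-j$. Hence $\widehat G$ is nilpotent of step at most $5$.

Let $X_i$ be the coordinate basis of $H_1$. Consider the linearly independent elements
\[
T=(0,\partial_u,|q|^2),\qquad Y_i=(X_i,0,sB_i),\qquad Q_j=(0,0,2q_j),\qquad Z=(0,0,1)
\]
of the Lie algebra. Let $L_0$ be their span, $L$ the subalgebra they generate, and $G$ the corresponding connected subgroup. As a connected subgroup of a simply connected nilpotent group, $G$ is closed and simply connected. Put $\mathbf t=T+Z$ and
\[
g_a(\alpha T+w\cdot Y+r\cdot Q+\beta Z)=\alpha\beta-|w|^2-r\cdot S_a^{-1}r .
\]
This is a rational polynomial family, and $C_a^+$ is given by $g_a\ge0$, $\alpha\ge0$, $\beta\ge0$.

Consider an admissible curve $(h(t),u(t),F_t)$ starting at $e$, with controls $\alpha,w,r,\beta$. Then $h=(x,y)$ is horizontal, and
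\begin{equation}\label{eq:sys}
\begin{gathered}
\dot x=w,\qquad\dot u=\alpha,\\
\dot F_t(k,s)=\alpha|q(kh)|^2+2r\cdot q(kh)+\beta+(s+u)\,B(kh)\cdot w ,
\end{gathered}
\end{equation}
where $B\cdot w=\sum B_iw_i$. If the curve is closed, then $\alpha=0$ almost everywhere. The cone inequality gives $w=r=0$, and then $\int\beta=0$, so the curve is constant. This proves assertion 1.

\begin{lemma}\label{lem:holds}
If $(R_a,B)$ satisfies the loop inequality, then $C_a^+$ satisfies the chronological condition.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:holds}]
1. Consider an admissible curve on $[0,1]$ from $e$ to $(h_1,U,F)$, where $U=\int\alpha\le1$. With $q$ and $R$ evaluated at $h(t)$, put
\[
\tilde r=r+\alpha Sq,\qquad\tilde\beta=\beta+2r\cdot q+\alpha\,q\cdot Sq .
\]
Then $\alpha\tilde\beta-\tilde r\cdot S^{-1}\tilde r=\alpha\beta-r\cdot S^{-1}r$. Hence $\alpha\tilde\beta\ge|w|^2+|\tilde r|^2$. Also $\tilde\beta\ge0$, because $\tilde\beta=\beta$ where $\alpha=0$. Define
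\[
E=\int_0^1\big(\tilde\beta+\alpha|R|^2\big)\,dt .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\int\big(|w|+|\tilde r|+\alpha|R|\big)\,dt+\max\|h\|\lesssim\sqrt{UE},\qquad\int|R||w|\,dt\le\frac E2 .
\end{equation}
By \eqref{eq:S} and \eqref{eq:sys},
\begin{equation}\label{eq:F0}
F(o,0)=E+\int_0^1u\,B(h)\cdot w\,dt .
\end{equation}
We shall show that the last integral cannot cancel $E$ when the endpoint is near $e$.

2. Let $\Lambda$ be the Laplacian at $x'=0$ of the function $x'\mapsto F((x',0),0)$. It is a linear function of $F$. Since $(x',0)h=(x'+x,\,y+\omega(x',x))$, the Laplacians of $q((x',0)h)$ and $B((x',0)h)$ in $x'$ are constant vectors $d_q$ and $d_B$. The squared gradients of the components of $q((x',0)h)$ at $x'=0$ add up to at least $4|x|^2$, because $q$ contains the monomials $x_i^2$. So \eqref{eq:sys} gives
\[
\Lambda\ge\int_0^1\big(8\alpha|x|^2+2(r+\alpha q)\cdot d_q+u\,d_B\cdot w\big)\,dt .
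\]
Here $r+\alpha q=\tilde r+\alpha M_a^\top R$. From \eqref{eq:dom} and \eqref{eq:CS} we obtain $\int\alpha\|h\|^2dt\lesssim|\Lambda|+\sqrt{UE}$. Multiplying by $\max\|h\|$, we find
\begin{equation}\label{eq:cube}
\int_0^1\alpha\|h\|^3\,dt\lesssim\Lambda^2+UE .
\end{equation}

3. Put $b(t)=\int_0^tB(h)\cdot w$. By Lemma~\ref{lem:loop} and \eqref{eq:CS}, $|b(t)|\lesssim E+\|h(t)\|^3$. Integration by parts and \eqref{eq:cube} give
\[
\Big|\int_0^1u\,B(h)\cdot w\,dt\Big|=\Big|Ub(1)-\int_0^1\alpha b\,dt\Big|\lesssim UE+\|h_1\|^3+\Lambda^2 .
\]
For sufficiently small $U$, it follows from \eqref{eq:F0} that
\[
E\lesssim|F(o,0)|+\|h_1\|^3+\Lambda^2 .
\]
Thus $U$ and $E$ tend to zero when the endpoint tends to $e$. By \eqref{eq:CS}, so do $\max\|h\|$ and the integrals of $|w|$, $|\tilde r|$ and $\tilde\beta$. By the definitions of $\tilde r$ and $\tilde\beta$, the integrals of $|r|$ and $\beta$ tend to zero as well. This is condition (b) of Lemma~\ref{lem:len}.
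\end{proof}

\begin{lemma}\label{lem:fails}
If $(R_a,B)$ does not satisfy the loop inequality, then $\tau_a(e,\exp(3\varepsilon T))=+\infty$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fails}]
1. Fix $\varepsilon$ and a loop $\gamma:[0,t_0]\to H$ from Lemma~\ref{lem:loop}. Put $b=\oint_\gamma B>0$ and $E_0=\int_0^{t_0}(|\dot x|^2+|R|^2)\,dt$, so that $4E_0<\varepsilon b$. In this proof the implied constants may depend on $\varepsilon$ and $\gamma$, but not on the large parameter $\lambda$.

For the loop $\gamma_\lambda(t)=D_\lambda\gamma(\lambda t)$, $0\le t\le t_0/\lambda$, the same two integrals equal $\lambda^3b$ and $\lambda^3E_0$. Define $h$ on $[0,\varepsilon]$ as follows: traverse $\gamma_\lambda$, then traverse $D_{-1}\gamma_\lambda$ backwards, then rest at $o$. On $[\varepsilon,2\varepsilon]$ put $h(t)=D_{-1}h(t-\varepsilon)$. On $[0,2\varepsilon]$ use the admissible controls
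\[
\alpha=1,\qquad w=\dot x,\qquad r=-Sq(h),\qquad\beta=|w|^2+q(h)\cdot Sq(h).
\]
We compute $F_{2\varepsilon}$ from \eqref{eq:sys}.

2. The terms not containing $B$ add up to
\[
|q(kh)|^2-2Sq(h)\cdot q(kh)+q(h)\cdot Sq(h)+|w|^2 .
\]
This expression is unchanged when $(k,h)$ is replaced by $(\bar k,\bar h)$, because $S$ does not mix monomials of different weights. Its integral over $[0,2\varepsilon]$ is therefore invariant under $k\mapsto\bar k$, and so has no terms of weight $1$ or $3$ in $k$. Its part of weight $4$ is that of $2\varepsilon|q(k)|^2$. Its coefficients of weight $2$ are $O\big(\int(1+\|h\|^2)\,dt\big)=O(\lambda)$. By \eqref{eq:S}, its constant term is $4\lambda^3E_0$.

3. To treat the term containing $B$, put
\[
J_0(k)=\int_0^\varepsilon B(kh)\cdot\dot x\,dt,\qquad J_1(k)=\int_0^\varepsilon t\,B(kh)\cdot\dot x\,dt .
\]
Since $B(k\bar h)=B(\bar kh)$, the construction of $h$ on $[0,\varepsilon]$ gives $J_0(\bar k)=J_0(k)$ and $J_0(o)=2\lambda^3b$. The part of $J_0$ of weight $2$ is $B(k)\cdot\oint dx=0$. Hence $J_0\equiv2\lambda^3b$, and
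\[
\int_0^{2\varepsilon}(s+t)\,B(kh)\cdot\dot x\,dt=sJ_0+J_1(k)-(s+\varepsilon)J_0-J_1(\bar k)=J_1(k)-J_1(\bar k)-2\varepsilon\lambda^3b .
\]
The difference $J_1(k)-J_1(\bar k)$ is twice the part of $J_1$ of weight $1$. Its coefficients are $O\big(\int_0^\varepsilon t\|h\||\dot x|\,dt\big)=O(\lambda)$. Altogether,
\[
F_{2\varepsilon}=2\varepsilon|q|^2+p_\lambda\cdot q-(2\varepsilon b-4E_0)\lambda^3
\]
for a constant vector $p_\lambda=O(\lambda)$.

4. On $[2\varepsilon,3\varepsilon]$ use the constant controls
\[
\alpha=1,\qquad w=0,\qquad r=-\frac{p_\lambda}{2\varepsilon},\qquad\beta=\frac{(2\varepsilon b-4E_0)\lambda^3}{\varepsilon}.
\]
For them $g_a\ge b\lambda^3-O(\lambda^2)$, so they are admissible for large $\lambda$. Since $h=o$ on this interval, the curve ends at $(o,3\varepsilon,3\varepsilon|q|^2)=\exp(3\varepsilon T)$. Its sub-Lorentzian length is at least $\varepsilon\sqrt{b\lambda^3-O(\lambda^2)}$, which tends to infinity.
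\end{proof}

Assertion 2 now follows from Lemmas~\ref{lem:gadget} and~\ref{lem:holds} and \cite[Theorem 5.3]{Beden}. For $a\notin A$, Lemmas~\ref{lem:gadget} and~\ref{lem:fails} give $\tau_a(e,\exp tT)=+\infty$ for all $t>0$. Since $\tau_a(e,e)=0$, Property 4 fails. Hence the chronological condition fails, and with it Property 5.
\end{proof}

\begin{remark}
A cone $C^+$ is called \emph{global} \cite{HHL, Neeb} if it contains every $v$ such that $\exp tv$ lies in the closure of the attainable set for all $t\ge0$. In the family above, $C_a^+$ is global if and only if $a\in A$. For $a\in A$ this follows from Property 4 and the description of the cone in \cite[Theorem 4.1]{Beden}. For $a\notin A$, decreasing $\beta$ by $t/\varepsilon$ in the last step of Lemma~\ref{lem:fails} shows that $\exp(3\varepsilon T-tZ)$ is attainable. Letting $\varepsilon\to0$, we see that $\exp(-tZ)$ lies in the closure, although $-Z\notin C_a^+$.
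\end{remark}

\section{Converse Theorem}

We now show that the class of sets in Theorem~\ref{thm:main} cannot be enlarged.

\begin{theorem}\label{thm:converse}
The chronological set of a polynomial family is $F_\sigma$. It is effectively $F_\sigma$ if the family is rational. The set of rational quadratic structures on simply connected nilpotent groups that satisfy the chronological condition is $\Sigma^0_2$.
\end{theorem}

\begin{proof}
Fix a basis of $L$ extending a basis of $L_0$, and use the sum of the absolute values of the coordinates as the norm. Let $\mathcal W_N$ be the set of finite sequences $(v_1,\dots,v_k)$ of rational vectors in $L_0$ such that
\[
\sum_i|v_i|>1,\qquad\big|\log(\exp v_1\cdots\exp v_k)\big|<\frac1{N+1}.
\]
An integrable control with values in $C_a^+$ can be approximated in $L^1$ by step controls with rational switching times and rational values in the relative interior of $C_a^+$. The endpoint and $\len$ depend continuously on the control. So, by Lemma~\ref{lem:len}(c), the chronological condition fails at $a$ if and only if
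\begin{equation}\label{eq:pi2}
\forall N\ \ \exists(v_1,\dots,v_k)\in\mathcal W_N:\quad g_a(v_i)>0,\ \ g_a(v_i,\mathbf t)>0\quad(i=1,\dots,k).
\end{equation}
For each $N$ this is an open condition on $a$, which proves the first assertion.

For rational data, membership in $\mathcal W_N$ is decidable, because the Baker--Campbell--Hausdorff series is finite. After multiplication by the square of their common denominator, the inequalities in \eqref{eq:pi2} become strict polynomial inequalities in $a$ with rational coefficients. The rational balls on which they hold can be listed by Tarski's algorithm. This proves the second assertion.

For a single rational structure, everything after the two quantifiers in \eqref{eq:pi2} is decidable uniformly in the data. This proves the third.
\end{proof}

\begin{corollary}\label{cor:all}
Each of the following holds on a suitable simply connected nilpotent Lie group of step at most $5$, with a fixed subspace $L_0$ and with structures that have no nonconstant closed admissible curves.
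\begin{enumerate}
\item There is a rational polynomial family with chronological set $\mathbb Q\cap[0,1]$.
\item Every $F_\sigma$ subset of $[0,1]$ is the chronological set of a polynomial family with real coefficients. The group and $L_0$ do not depend on the subset.
\item There is a rational polynomial family on $[0,1]$ for which the set of integers $k\ge1$ such that $C^+_{1/k}$ satisfies the chronological condition is $\Sigma^0_2$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Here the construction is explicit, because Lemma~\ref{lem:dioph} can be replaced by the polynomial
\[
\Phi(a,n)=\big(n_1(n_2a-n_3)-2\big)^2-1 .
\]
If $\Phi<1$, then $0<n_1(n_2a-n_3)<4$. For rational $a$ with denominator $k$, this forces $n_1<4k$. For irrational $a$, the fractional parts of $n_2a$ are dense in $[0,1]$, so $\Phi\le0$ is solvable for every $n_1\ge3$.

2. Enumerate the rational open intervals as $I_0,I_1,\dots$, and fix a computable bijection $\langle\cdot,\cdot\rangle:\N^2\to\N$. With braces denoting the fractional part, put
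\[
O_N=\bigcup_i I_i\times\big\{b\in\R:\{4^{\langle N,i\rangle}b\}>1/2\big\}.
\]
Apply Theorem~\ref{thm:main} to the effectively $F_\sigma$ set $[0,1]^2\setminus\bigcap_NO_N$. If all digits of $b\in[0,1]$ in base $4$ are $1$ or $2$, then $\{4^jb\}>1/2$ exactly when the $(j+1)$-st digit is $2$. By choosing the digits, we can make the sections of the $O_N$ at $b$ equal to any prescribed sequence of open subsets of $\R$. It remains to fix the second parameter at this value $b$.

3. Write a $\Sigma^0_2$-complete set of positive integers as $\{k:\exists N\,\forall i\ \mathcal P(k,N,i)\}$. Let $O_N$ be the union of the open intervals with center $1/k$ and radius $1/(k^2+k)$, over those $k$ for which $\mathcal P(k,N,i)$ fails for some $i$. Then $k$ belongs to the given set if and only if $1/k\notin\bigcap_NO_N$. Apply Theorem~\ref{thm:main}.
\end{proof}

The set $\mathbb Q\cap[0,1]$ is not semialgebraic. By the Tarski--Seidenberg theorem, on the group in assertion 1 the chronological condition therefore cannot be expressed by any first-order formula over the real field in the coefficients of the metric.

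\section{The Lorentzian Case}

For $L_0=L$ the answer is algebraic. The scaling argument in the last step below follows the idea of Gichev \cite{Gichev}. His theorem concerns more general cones and groups, but assumes, among other things, that the vector $X$ lies in the last nonzero term of the lower central series of $\n$.

\begin{theorem}\label{thm:lor}
A left-invariant Lorentzian structure on a simply connected nilpotent Lie group satisfies the chronological condition if and only if one of the following holds:
\begin{enumerate}
\item $C^+\cap[L,L]=\{0\}$;
\item $g\le0$ on $[L,L]$, and there is a nonzero $X\in C^+\cap[L,L]$ with $X\notin[\n,[\n,\n]]$, where $\n=X^\perp$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:len} throughout. In case 1, some linear functional vanishes on $[L,L]$ and is at least $|v|$ on $C^+$. It integrates to a homomorphism $G\to\R$ whose value at the endpoint bounds $\len$, so the condition holds. If $g$ is positive somewhere on $[L,L]$, then the interior of $C^+$ meets $[L,L]$. The attainable set is then dense \cite{HHL}, so any admissible curve can be continued to end near $e$, and the condition fails.

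In the remaining case, $g\le0$ on $[L,L]$ and $[L,L]$ contains a nonzero null vector $X\in C^+$. Then $[L,L]\subset\n=X^\perp$, so $\n$ is an ideal. Put $\n^1=\n$ and $\n^{j+1}=[\n,\n^j]$, and define $k$ by $X\in\n^k\setminus\n^{k+1}$. We must show that the condition holds exactly when $k\le2$.

Choose a vector $T$ and a splitting $\n=W\oplus\R X$ such that $g(\alpha T+w+\beta X)=\alpha\beta-|w|^2$ for a Euclidean norm on $W$. Write an admissible curve starting at $e$ as $\exp(z(t))\exp(u(t)T)$ with $z(t)\in\n$. Then $\dot u=\alpha$, and the curve $\exp z$ has control $v=e^{u\ad T}(w+\beta X)$.

\emph{Suppose $k\le2$.} Put $U=\int\alpha$ and $E=\int\beta$, so that $\int|w|\le\sqrt{UE}$. Choose a linear functional $\phi$ on $\n$ that vanishes on $\n^{k+1}$ and has $\phi(X)=1$. We have $\dot z\equiv v+\frac12[z,v]$ modulo $\n^3$. If $k=1$, then $\phi$ annihilates the bracket. If $k=2$, then $\phi([z,v])$ depends only on $z$ and $v$ modulo $\n^2$, to which $\beta X$ does not contribute. In both cases, for $U\le1$,
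\[
\phi(z(1))\ge E-O(UE)-O(\sqrt{UE}).
\]
So $U$ and $E$, and hence $\len$, tend to zero when the endpoint tends to $e$.

\emph{Suppose $k\ge3$.} Choose complements $V_j$ of $\n^{j+1}$ in $\n^j$ with $V_1\subset W$ and $X\in V_k$. Let $\Delta_\lambda$ multiply $V_j$ by $\lambda^j$. As $\lambda\to\infty$, the brackets $\Delta_\lambda^{-1}[\Delta_\lambda\cdot,\Delta_\lambda\cdot]$ converge to the bracket of the associated graded algebra, which is generated by $V_1$. By the Chow--Rashevskii theorem, in the graded group some product of exponentials of vectors from $V_1$ is a submersion at a point where its value is $\exp(-X)$. Hence there are step controls $w_p:[0,1]\to V_1$, depending continuously on a point $p$ of a closed ball, whose endpoints in that group map the ball homeomorphically onto a neighborhood of $\exp(-X)$.

Put $t_\lambda=\lambda^{-1/2}$. On $[0,t_\lambda]$ use the controls
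\[
\alpha=1,\qquad w(t)=\lambda t_\lambda^{-1}w_p(t/t_\lambda),\qquad\beta=|w|^2,
\]
for which $\int\beta=O(\lambda^{5/2})=o(\lambda^k)$. Then use the control $\lambda^kX$ for unit time. Since $\ad T$ preserves each $\n^j$, we have $\Delta_\lambda^{-1}e^{u\ad T}\Delta_\lambda\to\mathrm{Id}$ uniformly for $0\le u\le t_\lambda$. After reparametrization, the rescaled control $\Delta_\lambda^{-1}v$ therefore converges in $L^1$, uniformly in $p$, to $w_p$ followed by $X$.

So the final value of $\Delta_\lambda^{-1}z$, as a function of $p$, converges uniformly to a homeomorphism of the ball onto a neighborhood of $0$. By Brouwer degree theory it vanishes for some $p$ when $\lambda$ is large. The corresponding curves end at $\exp(t_\lambda T)\to e$ and have $\len\to\infty$. Thus the condition fails.
\end{proof}

\section{Conclusion}

The correspondence of \cite{Beden} between chronometers and sub-Lorentzian structures cannot be turned into an algebraic or effective classification. For quadratic structures on simply connected nilpotent groups, the chronological sets of rational polynomial families are exactly the effectively $F_\sigma$ sets, and the decision problem is $\Sigma^0_2$-complete. Groups of step at most five suffice, even in the absence of closed causal curves. In these examples the other four axioms always hold, while local upper semicontinuity, compatibility with the topology and globality of the cone are each undecidable.

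For Lorentzian metrics on simply connected nilpotent groups, the condition reduces to linear algebra. We have not tried to minimize the dimension of the examples, and we do not know whether the step can be lowered.

\end{document}
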